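# Step-Size Limits of Stabilizing Policy Iteration: An Exponential Gap Between One and Two Exact Policy Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizing policy iteration (SPI) finds a stabilizing gain for an unknown discrete-time linear system by raising a scaling coefficient to one. Its explicit step-size schemes use the latest $Q$-function to guarantee stability in advance. This paper determines how far such schemes can be improved, assuming exact evaluations and positive definite weights. First, for controllable plants, we find the supremum of the steps that one evaluation can certify. Then, we bound the number of iterations of all such schemes from below. On every controllable $m$-input plant with at least $2m+1$ eigenvalues outside the unit circle, the best of them needs $\Theta(J_*)$ iterations as the input weight grows, where $J_*$ is the normalized optimal cost. On a single-input plant of order $n$ with entries in $\{0,1,2\}$, all of them need $\Omega(4^n/n^2)$ iterations. Finally, we give an explicit scheme, allowing zero steps, that is certified by the last two evaluations. On every stabilizable plant, its iteration count is polynomial in $n$ and in the logarithms of the optimal cost, the initial cost and the reciprocal initial coefficient. On the same example it is $O(n^4)$.

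## I. Introduction

Policy iteration (PI) solves the linear quadratic problem by alternating policy evaluation and improvement [2]. Its $Q$-learning form performs both operations from data [3], [4]. PI must start from a stabilizing gain, which is hard to supply when the model is unknown. One remedy is to shrink the plant until the available gain stabilizes it and then undo the shrinking gradually. This has been done with discount factors [5]–[7], scaling coefficients [8], [9] and, in continuous time, homotopy parameters [10]. Recent alternatives use spectrum assignment [11] or a finite-horizon start [12].

Li and Dong [1] use this idea for cooperative optimal output tracking. Each follower runs SPI with one of two explicit step-size schemes. Scheme 1 is built from the current Lyapunov solution and Scheme 2 from the current $Q$-function. Their stability is analyzed, but the iterations are not counted. A related rule appears in [8]. For policy gradient methods, the number of discount updates has been bounded by a polynomial in the optimal cost [6] and by a linear function of it [7]. These upper bounds leave open whether a better formula could extract much longer steps from the same $Q$-function. We know of no earlier lower bound covering all such formulas.

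The main contributions are as follows.

(i) We determine exactly which controllable plants share a given evaluation, and hence the supremum of the steps that it certifies (Theorem 1).

(ii) We bound from below, on each controllable plant with $n\ge2m+1$, the length of every run whose steps are certified by one evaluation (Theorem 2). The bound applies to both schemes of [1]. It can be exponential in $n$, and its linear dependence on the optimal cost is attained (Theorem 3 and Section V).

(iii) We show that one more stored evaluation removes the obstruction on every stabilizable plant (Theorem 4). The data and the gain update of [1] are unchanged, zero steps are allowed, and no step is ever retracted. Compared with the bounds in [6], [7], the dependence on the optimal cost becomes polylogarithmic, at the price of a polynomial factor in $n$.

*Notations:* $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For a matrix with real spectrum, $\lambda_j$ is the $j$th largest eigenvalue. For $P>0$, $|x|_P^2=x^\top Px$, and $\|\cdot\|_P$ is the induced matrix norm. Symmetric matrices are compared in the semidefinite order. Logarithms are natural unless a base is shown.

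## II. Problem Formulation and Preliminaries

Each follower in [1] learns its feedback gain locally, so we consider one follower,
$$x(t+1)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
with known weights $Q>0$ and $R>0$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and policy evaluations are exact.

Let $g=\gamma^2>0$, where $\gamma$ is the scaling coefficient of [1]. For a gain $K$, put
$$Q_K=Q+K^\top RK,\qquad \Phi_K(X)=(A-BK)^\top X(A-BK).$$
The pair $(g,K)$ is *admissible* if $g\rho(A-BK)^2<1$. Its cost matrix and $Q$-function matrix are
$$P=P(g,K)=\sum_{t\ge0}g^t\Phi_K^t(Q_K),\qquad H=\operatorname{diag}(Q,R)+g[A\ B]^\top P[A\ B].\tag{1}$$
With $L_K=[I,\,-K^\top]^\top$, one has $P=L_K^\top HL_K$.

The triple $(g,K,H)$ is called an *evaluation*. Algorithm 2 of [1] computes it from data. Algorithm 1 of [1] computes $P$, $A^\top PB$ and $B^\top PB$, which carry the same information. An evaluation determines the improved gain and its residual,
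$$K^+=H_{22}^{-1}H_{21},\qquad \Delta=(K-K^+)^\top H_{22}(K-K^+).$$
Let $P^*(g)$ be the optimal cost matrix at $g$, and let $J_*=\lambda_1(Q^{-1}P^*(1))$. We use the following standard facts.

**Lemma 1.**

(i) If $S>0$ and $S-g\Phi_K(S)\ge Q_K$, then $(g,K)$ is admissible and $P(g,K)\le S$.

(ii) For an admissible $(g,K)$ and every gain $K'$,
$$Q_{K'}+g\Phi_{K'}(P)=P-\Delta+(K'-K^+)^\top H_{22}(K'-K^+).\tag{2}$$
Hence $(g,K^+)$ is admissible and $P(g,K^+)\le P$. Repeated improvement at fixed $g$ makes the cost matrices decrease to $P^*(g)$ [2].

(iii) $x^\top P^*(g)x$ is the minimum of $\sum_tg^t(|x(t)|_Q^2+|u(t)|_R^2)$ over all trajectories starting at $x$. Thus $P^*(g)\ge Q$, and $P^*(g)$ is nondecreasing in $g$.

A *run* of SPI starts from an admissible $(g_0,K_0)$ with $g_0<1$. Iteration $k$ evaluates $(g_k,K_k)$, sets $K_{k+1}=K_k^+$, and selects $g_{k+1}\ge g_k$ such that $(g_{k+1},K_{k+1})$ is admissible. The *length* $N$ of the run is the first index with $g_N\ge1$, at which point $K_N$ is stabilizing.

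A step with $g_{k+1}=g_k$ is called a *hold*. Holds are not used in [1], and our lower bound applies with or without them. We write $P_k,H_k,\Delta_k,Q_k,\Phi_k$ for the quantities of iteration $k$, and $\kappa_k=\lambda_1(Q^{-1}P_k)$.

**Definition 1.** The step to $(g_{k+1},K_{k+1})$ is *$s$-certified* if this pair is admissible for every controllable plant that reproduces the last $s$ evaluations.

The definition does not restrict how a step is chosen. Any formula in $(g_k,K_k,H_k,Q,R)$ that preserves admissibility for all controllable plants and all admissible pairs produces 1-certified steps.

## III. Step-Sizes Certified by One Evaluation

### A. The Largest Certified Step

**Theorem 1.** Let $(A,B)$ be controllable. A plant $(A',B')$ reproduces the evaluation $(g_k,K_k,H_k)$ if and only if
$$[A'\ B']=O[A\ B]\quad\text{for some }O\text{ with }O^\top P_kO=P_k.\tag{3}$$
Every 1-certified step satisfies
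$$g_{k+1}\Phi_{k+1}(P_k)\le P_k,\tag{4}$$
and every step satisfying (4) strictly is 1-certified. Consequently, the supremum of the 1-certified values of $g_{k+1}$ is
$$\frac{g_k}{1-\lambda_n\big(P_k^{-1}(Q_{k+1}+\Delta_k)\big)},\tag{5}$$
interpreted as $+\infty$ if the denominator vanishes.

*Proof.* A plant with the same evaluation has the same $P_k=L_{K_k}^\top H_kL_{K_k}$. By (1), the columns of $[A'\ B']$ and $[A\ B]$ then have the same Gram matrix in the inner product defined by $P_k$. This gives (3). Conversely, under (3), $P_k$ solves the Lyapunov equation of $(A',B')$ at $(g_k,K_k)$. The pair is therefore admissible for this plant, with the same $P_k$ and $H_k$.

Put $F=A-BK_{k+1}$. The next closed loop of the plant (3) is $OF$, and $\rho(OF)\le\|F\|_{P_k}$. Thus the strict form of (4) suffices.

For necessity, choose $x\ne0$ with $|Fx|_{P_k}=\|F\|_{P_k}|x|_{P_k}$. Let $\mathcal O$ be the identity component of the group in (3). For $n\ge2$, it acts transitively on each $P_k$-sphere, so some $O\in\mathcal O$ satisfies $OFx=\|F\|_{P_k}x$. For $n=1$, take $O=1$. In both cases $\rho(OF)=\|F\|_{P_k}$.

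Let $\mathcal C(O)$ be the controllability matrix of $(OA,OB)$. The function $\det(\mathcal C(O)\mathcal C(O)^\top)$ is analytic on the connected manifold $\mathcal O$ and nonzero at $I$. Hence controllable plants are dense in $\mathcal O$. By continuity of $\rho$, a 1-certified step satisfies $g_{k+1}\|F\|_{P_k}^2\le1$, which is (4).

Finally, (2) gives $g_k\Phi_{k+1}(P_k)=P_k-Q_{k+1}-\Delta_k$, and (5) follows. $\square$

**Remark 1.** Both schemes of [1] satisfy (4) on every plant, for every step fraction $a_i\in(0,1]$. Write $g_{k+1}=(1+\delta)g_k$.

- Scheme 1 ensures $\delta(P_k-Q_{k+1})\le Q_{k+1}$. Combine this with $g_k\Phi_{k+1}(P_k)\le P_k-Q_{k+1}$.
- Scheme 2 ensures $(1+\delta)(H_k-\operatorname{diag}(Q,R))\le H_k$. Multiply by $L_{K_{k+1}}^\top$ and $L_{K_{k+1}}$, and use (2).

The rule in [8, Thm. 5] also satisfies (4).

**Remark 2.** Requiring a conclusion for all consistent plants follows the data informativity approach [13]. The fact that value functions determine a model only up to an equivalence is studied in [14]. The identity $\max_O\rho(OF)=\|F\|_{P_k}$ is the real analogue of the full-block case of the structured singular value [15].

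### B. Lower Bound on the Number of Iterations

**Theorem 2.** Under Assumption 1, let $n\ge2m+1$. Every run satisfying (4) at each step has length
$$N\ \ge\ (1-\beta)^2\,\lambda_{2m+1}\big(Q^{-1}P^*(\beta^2)\big)\qquad\text{for all }\beta\in[g_0,1).\tag{6}$$
In particular, (6) holds for every 1-certified run on a controllable plant, from any initial gain.

*Proof.* Suppose $N$ is finite, and replace $g_N$ by $1$, which preserves (4). Let $\lambda$ be the eigenvalue in (6), and consider a step with $g_{k+1}>\beta$.

By (4), $\beta^2\Phi_{k+1}(P_k)\le\beta P_k$. By (2), $Q_{k+1}\le P_k$. Therefore
$$P^*(\beta^2)\le\sum_{t\ge0}\beta^{2t}\Phi_{k+1}^t(Q_{k+1})\le\frac{P_k}{1-\beta}.\tag{7}$$

There is a subspace of dimension $2m+1$ on which $x^\top P^*(\beta^2)x\ge\lambda x^\top Qx$. It contains some $x\ne0$ with $K_kx=K_{k+1}x=0$. Both closed loops map this $x$ to $Ax$, so the Lyapunov equation for $P_k$ gives
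$$g_k\,x^\top\Phi_{k+1}(P_k)x=x^\top(P_k-Q)x.$$
Combining this identity with (4), (7) and $g_{k+1}\le1$ yields
$$g_{k+1}-g_k\le g_{k+1}\frac{x^\top Qx}{x^\top P_kx}\le\frac1{(1-\beta)\lambda}.$$

This bound applies to every step after the last index with $g_k\le\beta$. Those steps must increase $g$ by at least $1-\beta$ in total, which proves (6). $\square$

**Remark 3.** Theorem 2 counts iterations until the stopping test $g\ge1$ is met. An earlier gain may happen to be stabilizing without being certified. The theorem does not cover methods that try an uncertified step and retract it, or methods that identify $(A,B)$ from the raw data.

### C. Attaining the Linear Dependence on the Cost

The upper bounds need an estimate for PI at fixed $g$ whose constants do not depend on the stability margin.

**Lemma 2.** Let $P_0,P_1,\ldots$ be the cost matrices of PI at fixed $g$, started from an admissible gain. Put $\Lambda=\log(\det P_0/\det P^*(g))$. Then:

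(i) $P_j\le2P^*(g)$ for $j\ge41n\Lambda+1$.

(ii) For $0<\varepsilon\le1/2$, $\Delta_j\le\varepsilon P_j$ for $j\ge41n\Lambda+\lceil\log_2\log_2(1/\varepsilon)\rceil$.

*Proof.* Absorb $\sqrt g$ into $(A,B)$. Define
$$A_j=A-BK_j,\qquad G_j=R+B^\top P_jB,\qquad E_j=P_{j-1}-P_j,$$
$$C_j=G_{j-1}^{1/2}(K_{j-1}-K_j),\qquad \nu_j=\operatorname{tr}(P_j^{-1}E_j).$$
Fix $j\ge1$, and write $\Gamma(C)=\sum_{t\ge0}(A_j^t)^\top C^\top CA_j^t$. By (2), $E_j=\Gamma(C_j)\ge\Delta_{j-1}$. We first prove
$$\nu_j\le\frac1{40n}\quad\Longrightarrow\quad\nu_{j+1}\le20n\nu_j^2.\tag{8}$$

*Step 1: a Gramian bound.* Completing the square as in (2) gives
$$|A_jx+Bv|^2_{P_{j-1}}\le|x|^2_{P_{j-1}}+|v|^2_{G_{j-1}}\qquad\text{for all }x,v.$$
A contraction has a contractive adjoint, so
$$A_jP_{j-1}^{-1}A_j^\top+BG_{j-1}^{-1}B^\top\le P_{j-1}^{-1}.$$
Since $\nu_j\le1$, we have $P_{j-1}\le2P_j$ and $G_{j-1}\le2G_j$. With $\tilde B=BG_j^{-1/2}$, iterating the last inequality gives
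$$\sum_{t\ge0}A_j^t\tilde B\tilde B^\top(A_j^t)^\top\le2P_{j-1}^{-1}\le2P_j^{-1}.$$
For any $C$ with $n$ columns,
$$\|CA_j^s\tilde B\|\le\|CA_j^{\lceil s/2\rceil}P_j^{-1/2}\|_F\,\|P_j^{1/2}A_j^{\lfloor s/2\rfloor}\tilde B\|_F.$$
As $s$ varies, each exponent occurs at most twice in each factor. The Cauchy–Schwarz inequality therefore gives
$$\sum_{s\ge0}\|CA_j^s\tilde B\|\le\sqrt{8n\operatorname{tr}(P_j^{-1}\Gamma(C))}.\tag{9}$$

*Step 2: the next correction.* The update formula gives $RK_j=B^\top P_{j-1}A_j$. Hence $G_j(K_j-K_{j+1})=B^\top E_jA_j$, that is, $C_{j+1}=\tilde B^\top E_jA_j$. Substituting $E_j=\Gamma(C_j)$,
$$C_{j+1}A_j^tx=\sum_{s\ge0}(C_jA_j^s\tilde B)^\top C_jA_j^{s+t+1}x.$$
Put $\theta^2=8n\nu_j\le1/5$. Young's convolution inequality and (9) give $\Gamma(C_{j+1})\le\theta^2E_j$. Applying (9) again gives $\sum_s\|C_{j+1}A_j^s\tilde B\|\le\theta^2$.

*Step 3: the next closed loop.* Since $A_{j+1}=A_j+\tilde BC_{j+1}$, the sequence $y_t=C_{j+1}A_{j+1}^tx$ satisfies
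$$y_t=C_{j+1}A_j^tx+\sum_{s<t}C_{j+1}A_j^{t-1-s}\tilde By_s.$$
Thus $\|y\|_{\ell^2}\le\theta(x^\top E_jx)^{1/2}+\theta^2\|y\|_{\ell^2}$. Since $\|y\|_{\ell^2}^2=x^\top E_{j+1}x$,
$$E_{j+1}\le\frac{\theta^2}{(1-\theta^2)^2}E_j\le12.5\,n\nu_jE_j\le\frac{P_j}{100}.$$
Hence $P_{j+1}\ge0.99P_j$, and (8) follows.

*Step 4: counting.* If $\nu_j>1/(40n)$, then
$$\log\det P_{j-1}-\log\det P_j\ge\log(1+\nu_j)>\frac1{41n}.$$
So some $j_0\le41n\Lambda+1$ has $\nu_{j_0}\le1/(40n)$. By (8), $20n\nu_{j_0+i}\le2^{-2^i}$ for all $i\ge0$. Together with $\Delta_j\le E_{j+1}\le\nu_{j+1}P_j$, this proves (ii).

Also, (8) gives $\sum_{j>j_0}\nu_j\le1/40$. Therefore $P_{j_0}-P^*(g)=\sum_{j>j_0}E_j\le P_{j_0}/40$, which proves (i). $\square$

**Remark 4.** Quadratic convergence of PI is classical [2], and global rates depending on the conditioning appear in [16]. Inequality (9) is a version of the Hankel singular value bound of [17]. The division into a determinant-decreasing phase and a quadratic phase is borrowed from the analysis of self-concordant Newton methods [18].

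Call the following step a *probe*:
$$g_{k+1}=\Big(1+\frac1{2\kappa_k}\Big)g_k.\tag{10}$$

**Lemma 3.** Holds and probes are admissible for every plant that reproduces the last evaluation. After a probe, $P_{k+1}\le2\hat P\le2P_k$, where $\hat P=P(g_k,K_{k+1})$.

*Proof.* Holds are covered by Lemma 1(ii), which also gives $\hat P\le P_k\le\kappa_kQ$. For a probe,
$$2\hat P-g_{k+1}\Phi_{k+1}(2\hat P)\ge2Q_{k+1}-\hat P/\kappa_k\ge Q_{k+1}.$$
Apply Lemma 1(i). The argument is valid for any plant with the same evaluation. $\square$

**Theorem 3.** Under Assumption 1, from every admissible start there is an explicit 1-certified run of length
$$N=O\big(n^2(1+\log\kappa_0+J_*\log(1/g_0))\big),$$
where the implied constant is absolute.

*Proof.* First take $\lceil41n^2\log\kappa_0\rceil+1$ holds. Since $\Lambda\le n\log\kappa_0$, Lemma 2(i) gives $P_k\le2P^*(g_k)$.

Then alternate one probe with $57n^2+1$ holds. After a probe, $P_k\le4P^*(g_k)$, so $\Lambda\le n\log4$. The holds restore $P_k\le2P^*(g_k)$. Each probe therefore multiplies $g$ by at least $1+1/(4J_*)$, and the bound follows. $\square$

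## IV. Step-Sizes Certified by Two Evaluations

### A. The Two-Evaluation Algorithm

Immediately after a probe, define
$$Y_k=\frac{2(g_kP_k-g_{k-1}P_{k-1})}{g_k-g_{k-1}},\qquad D_k=\lambda_1(P_{k-1}^{-1}Y_k).$$
Call the following step a *stride*:
$$g_{k+1}=\Big(1+\frac1{2D_k}\Big)g_k.\tag{11}$$

**Algorithm 1: SPI with a two-evaluation step-size**

1. Start from any admissible $(g_0,K_0)$ with $g_0<1$, and set $k=0$.
2. Evaluate $(g_k,K_k)$, and compute $K_{k+1}$, $\Delta_k$ and $\kappa_k$.
3. If the preceding step was a probe, take the stride (11).
4. Otherwise, take the probe (10) if
$$\Delta_k\le\frac{P_k}{8\kappa_k},\tag{12}$$
and hold if (12) fails.
5. If $g_{k+1}\ge1$, return $K_{k+1}$. Otherwise, increase $k$ and go to Step 2.

A *cycle* consists of some holds, one probe and one stride.

### B. Stability and Progress of a Cycle

To shorten the notation, let $(g,P,\Delta)$ belong to the evaluation that passes (12). Let $(g_a,K_a,P_a)$ be the iterate after the probe and $(g_b,K_b,P_b)$ the iterate after the stride. Write $Y$ and $D$ for the quantities used in the stride, and put $\eta=1/(2D)$.

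**Lemma 4.** The stride is well defined, and it is admissible for every plant that reproduces the last two evaluations. Moreover,
$$P\le\tfrac98P^*(g),\qquad P_b\le4P\le\tfrac92P^*(g).\tag{13}$$

*Proof.* The argument applies to any plant with these two evaluations. Applying (2) to each of them, with $K'=K_b$, gives
$$g_a\Phi_{K_b}(P_a)\le P_a-Q_{K_b},\qquad g\Phi_{K_b}(P)\ge P-\Delta-Q_{K_b}.$$
For $X=g_aP_a-gP$, subtraction cancels the stage cost and gives $\Phi_{K_b}(X)\le P_a-P+\Delta$. Hence
$$X-g_a\Phi_{K_b}(X)\ge(g_a-g)P-g_a\Delta\ge\tfrac12(g_a-g)P,$$
where the last inequality uses (10) and (12). Therefore
$$Y-g_a\Phi_{K_b}(Y)\ge P.\tag{14}$$
The pair $(g_a,K_b)$ is admissible by Lemma 1(ii). Summing (14) along its closed loop gives $Y\ge P$, so $D\ge1$.

Let $S=P_a+(2/D)Y$. By Lemma 3 and the definition of $D$, $0<S\le4P$. Also,
$$S-g_a\Phi_{K_b}(S)\ge Q_{K_b}+(2/D)P.$$
In particular, $g_a\Phi_{K_b}(S)\le S$. Since $g_b=(1+\eta)g_a$,
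$$S-g_b\Phi_{K_b}(S)\ge Q_{K_b}+(2/D)P-\eta S\ge Q_{K_b}.$$
Lemma 1(i) gives admissibility and $P_b\le4P$.

Finally, let $K_*$ be optimal at $g$. By (2) and (12),
$$P-Q_{K_*}-g\Phi_{K_*}(P)\le\Delta\le Q/8.$$
Summing along the optimal closed loop gives $P-P^*(g)\le P^*(g)/8$. $\square$

The next lemma shows that a short stride forces the optimal cost matrix to grow by a fixed factor in some direction.

**Lemma 5.** Every cycle with $g_b<1$ satisfies
$$g_b\ge\tfrac{33}{32}\,g\qquad\text{or}\qquad\det P^*(g_b)\ge\tfrac{513}{512}\det P^*(g).$$

*Proof.* Put $c=1/512$ and $g'=(1+\eta)g\le g_b$. Suppose the second alternative fails. Since $P^*(g)\le P^*(g')\le P^*(g_b)$, it follows that $P^*(g')\le(1+c)P^*(g)$. We show that $D\le16$, which gives the first alternative.

Fix $x$, and put $V=x^\top P^*(g)x$ and $\hat P=P(g,K_a)$. For a state-input trajectory $z$, define
$$\|z\|^2=\sum_{t\ge0}g^t\big(|x(t)|_Q^2+|u(t)|_R^2\big),$$
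and let $\|z\|_\tau^2$ be the same sum over $t\ge\tau$. The trajectories from $x$ with finite norm form an affine space. Its element of least norm is the optimal trajectory $z^*$, so
$$\|z-z^*\|^2=\|z\|^2-V\tag{15}$$
for every $z$ in that space.

Let $z^a$ be generated by $K_a$. By (13) and $\hat P\le P$, identity (15) gives $\|z^a-z^*\|^2\le V/8$.

Let $z'$ be optimal at $g'$, and let $\ell_t$ be the $t$th term of $\|z'\|^2$. Then
$$V\le\sum_t\ell_t\le\sum_t(1+\eta)^t\ell_t\le(1+c)V.$$
Thus $\|z'-z^*\|^2\le cV$. Since $(1+\eta)^t-1\ge\eta t$, we also have $\eta\tau\|z'\|_\tau^2\le cV$.

Choose $\tau=\lceil16c/\eta\rceil=\lceil D/16\rceil$. The triangle inequality gives
$$\|z^a\|_\tau\le\big(\tfrac14+\sqrt c+\sqrt{1/8}\big)\sqrt V\le\sqrt{V/2}.$$
Write $\Phi=\Phi_{K_a}$. Since $x$ is arbitrary and $P^*(g)\le\hat P$, we have shown that $g^\tau\Phi^\tau(\hat P)\le\hat P/2$. Together with $g\Phi(\hat P)\le\hat P$, this implies
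$$\sum_{s\ge0}g^s\Phi^s(\hat P)\le2\tau\hat P.\tag{16}$$

Both $P_a$ and $\hat P$ are cost matrices of $K_a$. Expanding the series in (1) gives the resolvent identity
$$g_aP_a-g\hat P=(g_a-g)\sum_{s\ge0}g^s\Phi^s(P_a).\tag{17}$$
Now use $\hat P\le P$ and $P_a\le2\hat P$ from Lemma 3. By (16) and (17), $Y\le8\tau\hat P\le8\tau P$. Hence $D\le8\tau\le D/2+8$, so $D\le16$. $\square$

### C. Number of Iterations

**Theorem 4.** Under Assumption 1, put $\bar\kappa=\max\{16,J_*,\kappa_0,1/g_0\}$. Every step of Algorithm 1 is admissible and 2-certified. The algorithm returns a stabilizing gain after
$$N=O\big(n\,(n^2+\log\log\bar\kappa)\log\bar\kappa\big)\tag{18}$$
iterations, where the implied constant is absolute.

*Proof.* Admissibility and certification follow from Lemmas 3 and 4.

For $g\le1$, we have $Q\le P^*(g)\le J_*Q$. Both $g$ and $P^*(g)$ are nondecreasing along the run. By Lemma 5, the number of cycles is therefore at most
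$$1+513\,n\log J_*+33\log(1/g_0).$$

In the first cycle, apply Lemma 2(ii) with $\Lambda\le n\log\kappa_0$ and $\varepsilon=1/(8\kappa_0)$. The test (12) is passed after $O(n^2\log\bar\kappa)$ holds.

Each later cycle starts with $P_k\le\frac92P^*(g_k)$ by (13). Thus $\Lambda\le n\log(9/2)$, and $\kappa_k\le\frac92J_*$ throughout its holds. Lemma 2(ii) with $\varepsilon=1/(36J_*)$ bounds their number by $O(n^2+\log\log\bar\kappa)$. Summing over the cycles proves (18). $\square$

**Remark 5.** Identity (17) explains the gain from a second evaluation. The difference quotient acts as one step of inverse iteration on the Lyapunov operator. One evaluation gives a Lyapunov matrix that decreases by the stage cost, which may be a tiny fraction of $P$. By (14), $Y$ decreases by $P$ itself. The difference quotient relies on exact evaluations, and we do not analyze its sensitivity to noise.

## V. Examples

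Both examples are computed analytically.

### A. Expensive Control

**Corollary 1.** Let $(A,B)$ be controllable, with at least $2m+1$ eigenvalues of modulus greater than one, counted with multiplicity. Fix $Q$, $R_0>0$ and an admissible start, and put $R=rR_0$. As $r\to\infty$:

(i) $J_*=\Theta(r)$, and the shortest 1-certified run has length $\Theta(r)$.

(ii) Algorithm 1 has length $O(\log r\,\log\log r)$.

The constants depend on the fixed data.

*Proof.* Choose $Z$ with full row rank such that $ZA=A_uZ$, where $A_u$ carries the eigenvalues of modulus greater than one. Choose $\beta\in[g_0,1)$ with $\rho(A_u^{-1})<\beta$.

A trajectory with finite cost at $g=\beta^2$ has $\beta^tx(t)\to0$. Hence $A_u^{-t}Zx(t)\to0$, and
$$Zx(0)=-\sum_{t\ge0}A_u^{-t-1}ZBu(t).$$
By the Cauchy–Schwarz inequality, $P^*(\beta^2)\ge c\,rZ^\top Z$ for some $c>0$ independent of $r$. Since $\operatorname{rank}Z\ge2m+1$, Theorem 2 gives $N=\Omega(r)$ for every 1-certified run. Also $J_*=\Omega(r)$.

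A fixed stabilizing gain gives $J_*=O(r)$, and $\kappa_0=O(r)$ by (1). Theorems 3 and 4 give the upper bounds. $\square$

### B. A Single-Input Plant With Bounded Entries

Let $n\ge3$, and let $e_1,\ldots,e_n$ be the standard basis. Set
$$Ae_j=2e_{j+1}\ \ (j<n),\qquad Ae_n=2e_1,\qquad B=e_1,\qquad Q=I,\qquad R=1.$$
This plant is controllable. Start from $K_0=0$ and $\gamma_0=1/4$, so that $g_0=1/16$ and $\kappa_0=4/3$.

**Corollary 2.** On this plant, every 1-certified run, and every run using Scheme 1 or 2 of [1], has length
$$N\ge\frac{4^{\,n-3}}{8n^2}.$$
Algorithm 1 has length $O(n^4)$.

*Proof.* Whatever the input, the last three coordinates of $x(n-3)$ equal $2^{n-3}$ times the first three coordinates of $x(0)$. Hence $\lambda_3(P^*(\beta^2))\ge(2\beta)^{2(n-3)}$. Take $\beta=1-1/n$, for which $\beta^{2(n-3)}\ge\exp(-2)>1/8$. Theorem 2 and Remark 1 give the lower bound.

The gain $K=2e_n^\top$ makes the closed loop nilpotent. Its cost matrix at $g=1$ is diagonal, with largest entry $(4^n-1)/3+4^n$. Thus $\log\bar\kappa=O(n)$, and (18) gives the upper bound. $\square$

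For $n=30$, the lower bound exceeds $2\times10^{12}$ iterations. The right-hand side of (6) is continuous in $(A,B)$, so the same estimate holds for all sufficiently close plants.

## VI. Conclusion

This paper has determined the limit of SPI step-sizes certified by one exact evaluation. No such step exceeds (5), and on controllable plants with $n\ge2m+1$ every such run obeys (6). The resulting iteration count can be linear in the optimal cost and exponential in the state dimension, so no replacement for the formulas of [1] within this class removes the obstruction. A second stored evaluation gives the polylogarithmic bound (18) on every stabilizable plant. We do not claim that (18) is optimal, and the worst-case order for 1-certified runs with $2\le n\le2m$ is left open.
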